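# FILIPPOV'S ESTIMATE AND THE MINIMUM VALUE FUNCTION IN PROBLEMS OF LAGRANGE WITH A ROUGH DISTURBANCE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Differential inclusions and problems of Lagrange, with bounded velocities and costs, are studied when a fractional Brownian path of Hurst index $\beta$ is added to the state. Arcs may be chosen with full knowledge of the path. If the data are $\alpha$-Hölder in the state, with $\alpha>3/2-1/(2\beta)$, then Filippov's estimate and the relaxation theorem hold almost surely. Lipschitz properties of the minimum value function follow. For $\beta<1/3$ Borel measurability suffices, and for Brownian motion the condition is $\alpha>1/2$. No controllability or interiority is assumed.

Below this exponent, Filippov's estimate fails for an inclusion in three dimensions. Thus control costs half a derivative more than is needed for differential equations. It is also shown, by an example with a $C^\infty$ potential, that the disturbance cannot replace convexity in the existence of optimal arcs.

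## 1. Statement of main results

Let $w:[0,1]\to R^n$ be continuous, and let $L:[0,1]\times R^n\times R^n\to(-\infty,+\infty]$. An *arc* is an absolutely continuous function from a subinterval of $[0,1]$ to $R^n$. For $0\le t_0<t_1\le1$, let $F(t_0,t_1,c_0,c_1)$ be the infimum of

$$\int_{t_0}^{t_1}L(t,x(t)+w(t),\dot x(t))\,dt \tag{1.1}$$

over the arcs joining $c_0$ to $c_1$. One may think of $y=x+w$ as a state driven by a velocity of our choice and by a known disturbance.

Rockafellar [15] asked how little regularity of $L$ will support a theory of optimal arcs and of the function $F$. Under convexity and growth conditions, he showed that measurability in time and lower semicontinuity in the other variables give existence, and lower semicontinuity of $F$. Two further properties, Lipschitz behavior of $F$ and the harmlessness of convexification, classically rest on Filippov's estimate [7]. That estimate assumes Lipschitz dependence on the state. We determine how much of this assumption a rough disturbance removes.

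It is convenient to begin with the inclusion

$$\dot x(t)\in K(t,x(t)+w(t))\quad\text{a.e.}, \tag{1.2}$$

whose solutions we call *trajectories of $K$*. Put $h(t,y,p)=\max\{p\cdot v\mid v\in K(t,y)\}$. For $0\le\alpha<1$, we say that $K$ satisfies *condition $(K_\alpha)$* if its graph is a Borel set, its values are nonempty compact subsets of a ball $|v|\le M$, and, when $\alpha>0$,

$$|h(t,y,p)-h(t,y',p)|\le M|p|\,|y-y'|^\alpha. \tag{1.3}$$

Condition $(K_0)$ involves no continuity of any kind.

From now on $w$ is a fractional Brownian motion in $R^n$ with Hurst index $\beta\in(0,1)$. The decisive inequality is

$$\alpha>\frac32-\frac1{2\beta}. \tag{1.4}$$

**Theorem 1.** *Suppose that $(K_\alpha)$ and (1.4) hold. Then almost surely there is, for each $R$, a constant $C$ with the following property. For every arc $z$ on any interval $[t_0,t_1]$, every $c$ with $|c|\le R$, and every $\epsilon>0$, there is a trajectory $x$ of $K$ with $x(t_0)=c$ and*

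$$\max_t|x(t)-z(t)|\le C\Big(|c-z(t_0)|+\int_{t_0}^{t_1}\operatorname{dist}\big(\dot z,\operatorname{co}K(t,z+w)\big)\,dt\Big)+\epsilon. \tag{1.5}$$

*If $K$ is convex-valued, the trajectories issuing from $c$ form a nonempty compact set in the uniform norm, and one can take $\epsilon=0$.*

In particular, the trajectories of $K$ from a point are dense in those of $\operatorname{co}K$. The latter set is a locally Lipschitz function of the point in the Hausdorff metric. The exceptional null set depends on $K$, but not on the arc, the interval or the point. By scaling, $w$ may be multiplied by any positive constant, however small.

To state the consequences for $F$, let
$$H(t,y,p)=\sup_v\{p\cdot v-L(t,y,v)\}.$$
Let $\bar L$ be the greatest minorant of $L$ that is convex and lower semicontinuous in $v$, and let $\bar F$ be the corresponding minimum value function. We say that $L$ satisfies *condition $(L_\alpha)$* if:

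- $L$ is Borel measurable, and lower semicontinuous in $v$;
- each $L(t,y,\cdot)$ is finite somewhere, and $|v|\le M$, $|L|\le M$ wherever $L$ is finite;
- when $\alpha>0$, $\;|H(t,y,p)-H(t,y',p)|\le M(1+|p|)|y-y'|^\alpha$.

**Theorem 2.** *Suppose that $(L_\alpha)$ and (1.4) hold. Then almost surely the following statements are valid.*

(a) *$\bar F$ is lower semicontinuous, and its infimum is attained whenever it is finite.*

(b) *For all $(t_0,t_1,c_0)$, the function $\bar F(t_0,t_1,c_0,\cdot)$ is the lower semicontinuous hull of $F(t_0,t_1,c_0,\cdot)$.*

(c) *For each $R$ there is a constant $C$ with this property. Let $\bar F(t_0,t_1,c_0,c_1)$ be finite, let $0\le t_0'<t_1'\le1$ and $|c_0'|\le R$, and put $d=|t_0-t_0'|+|t_1-t_1'|+|c_0-c_0'|$. Then some $c_1'$ satisfies*
$$|c_1'-c_1|\le Cd,\qquad \bar F(t_0',t_1',c_0',c_1')\le\bar F(t_0,t_1,c_0,c_1)+Cd.$$

(d) *For every Lipschitz function $l$, the value $\inf_{c_1}\{F(t_0,t_1,c_0,c_1)+l(c_1)\}$ is locally Lipschitz in $(t_0,t_1,c_0)$. It is unchanged when $F$ is replaced by $\bar F$.*

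The exponent in Theorem 1 cannot be lowered.

**Theorem 3.** *Let $n=3$ and $0\le\alpha<3/2-1/(2\beta)$. There is a convex-valued $K$ satisfying $(K_\alpha)$ such that, almost surely, the set of trajectories on $[0,1]$ is not a Lipschitz function of the initial point on any nonempty open set.*

Nor can $\bar F$ be replaced by $F$ in the existence assertion of Theorem 2. This is less evident than it may look, because the disturbance repairs the standard example of nonexistence. Take $n=1$ and

$$L(t,y,v)=V(t,y)\ \text{ if }|v|=1,\qquad L(t,y,v)=+\infty\ \text{ otherwise}. \tag{1.6}$$

For $V=y^2$, the maximum principle shows that an optimal arc for $\bar L$ has $x+w=0$ at almost every time when $|\dot x|<1$. By Lemma 2 below, these times form a null set. The arc is therefore optimal for $L$.

**Theorem 4.** *Let $0<\beta<1$. There is a $C^\infty$ function $V$, bounded together with each of its derivatives, for which (1.6) has the following property. Almost surely there is an interval $[t_0,t_1]$ such that, whenever $|c_1-c_0|\le(t_1-t_0)/2$, the infimum $F(t_0,t_1,c_0,c_1)$ is finite and is not attained.*

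The proofs of Theorems 3 and 4 use only the Hölder continuity of $w$ with every exponent below $\beta$. No other random disturbance with that regularity can therefore do better.

For $w=0$ and Lipschitz $K$, Theorem 1 is the theorem of Filippov and Ważewski [7], [17]. There are extensions under one-sided Lipschitz conditions [6]. Hölder continuity is not enough, as one sees from a variant of the example of Pliś [14]. For
$$K(y)=\{-1,1\}\times\{\min(1,|y_1|+|y_2|^\alpha)\},\qquad 0<\alpha<1,$$
the zero arc is a trajectory of $\operatorname{co}K$, whereas every trajectory of $K$ from the origin has $x_2(t)\ge((1-\alpha)t)^{1/(1-\alpha)}$. Control along a fixed rough path, with Lipschitz or smoother coefficients, is treated in [5].

The closest earlier results concern single-valued $K$. Davie [3] proved uniqueness for almost every Brownian path when the field is bounded and measurable; see also [16]. Catellier and Gubinelli [2] treated fractional Brownian motion. For differential equations, locally Lipschitz flows exist as soon as $\alpha>1-1/(2\beta)$; see [8] for $\beta=1/2$ and [9] in general. The number $3/2$ appears in [2], [10] as a degree of smoothness of the averaged field that suffices for a purely pathwise argument. For equations, probabilistic arguments dispense with the extra half derivative. Theorem 3 shows that for inclusions it is needed.

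Theorem 1 does not follow by applying these results to selections of $K$. There are uncountably many selections, and an arc may choose among them according to the finest details of $w$. We argue by duality instead. The adjoint equation of a nearest-trajectory problem involves only the single function $h$, and it can be estimated uniformly over all arcs.

Some questions remain open. We do not decide the case of equality in (1.4). Theorem 3 concerns the estimate (1.5), and we do not know whether relaxation or Theorem 2 persists for $1-1/(2\beta)<\alpha\le3/2-1/(2\beta)$. Unbounded velocities and state constraints, both admitted in [15], are not covered.

## 2. Preliminary estimates

We use one property of $w$, which follows from its moving-average representation. The process is adapted to a filtration $(\mathcal F_u)$ such that, for $u<r$, the vector $w(r)-E[w(r)\mid\mathcal F_u]$ is independent of $\mathcal F_u$ and Gaussian with covariance $c_\beta(r-u)^{2\beta}I$.

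For a bounded Borel function $g(t,y)$, let $g^{(k)}$, $k\ge0$, be its Littlewood–Paley blocks in $y$. The following facts are standard; see [1, Chapter 2] for the estimates.

- The sum $P_kg=g^{(0)}+\dots+g^{(k)}$ is the convolution of $g$ with $2^{kn}\varphi(2^k\cdot)$, where $\varphi$ is a Schwartz function of integral one. Thus $P_kg\to g$ boundedly almost everywhere, and everywhere if $g$ is continuous.
- If $g$ is also uniformly $a$-Hölder in $y$, $0\le a<1$, then $|\nabla^mg^{(k)}|\le C2^{k(m-a)}$. For $a=0$ only boundedness is meant.
- For $k\ge1$, convolution with the Gaussian of covariance $sI$ improves the last bound by a factor $Ce^{-cs4^k}$.

The first lemma is a version with parameters of the averaging estimates in [2], [10]. Its martingale argument comes from [2].

**Lemma 1.** *Let $\Theta$ be a compact subset of a Euclidean space. Let $g_\theta$, $\theta\in\Theta$, be Borel functions which are uniformly bounded, uniformly $a$-Hölder in $y$, and uniformly $\frac12$-Hölder in $\theta$. For $R,\epsilon>0$ there is a random variable $\Gamma$ such that*

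$$\Big|\int_s^t\nabla^mg_\theta^{(k)}(r,x+w(r))\,dr\Big|\le\Gamma\,2^{k(m-a-(1-\gamma)/\beta+\epsilon)}(t-s)^\gamma \tag{2.1}$$

*for all $k\ge0$, $m\le2$, $\theta\in\Theta$, $|x|\le R$, $s<t$ and $\frac12\le\gamma\le1$. Moreover, $E\Gamma$ has a finite bound which depends on the family only through the constants in these hypotheses.*

**Proof.** The case $\gamma=1$ is deterministic, so by interpolation it suffices to treat $\gamma=\frac12$. Put $\tau=2^{-k/\beta}$. The deterministic bound also settles the cases $k=0$ and $t-s\le\tau$. We exclude these.

Let $f$ be a component of $2^{k(a-m)}\nabla^mg_\theta^{(k)}$, and let $X=\int_s^tf(r,x+w(r))\,dr$. For $u<r$,
$$\big|E[f(r,x+w(r))\mid\mathcal F_u]\big|\le C\exp\big(-c((r-u)/\tau)^{2\beta}\big).$$
The integral of the right side over $r>u$ is at most $C\tau$.

Divide $[s,t]$ into at most $2(t-s)/\tau$ intervals of length at most $\tau$. Along the division points, the martingale $E[X\mid\mathcal F_u]$ has initial value and increments bounded by $C\tau$. By Azuma's inequality, $Y=X/\sqrt{\tau(t-s)}$ satisfies $P(|Y|>\lambda)\le Ce^{-c\lambda^2}$.

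On the range $t-s\ge\tau$, the variable $Y$ is $\frac12$-Hölder in $(s,t,x,\theta)$ with a deterministic constant $2^{Ck}$. Hence $\sup|Y|$ exceeds by at most $1$ the maximum over a net of $2^{C'k}$ points. It follows that $E\sup|Y|\le C\sqrt k$. Summing these suprema with the weights $2^{-k\epsilon}$ produces $\Gamma$. ∎

Let $\mathcal A_R$ be the set of arcs on $[0,1]$ with $\max|x|\le R$ and $\int|\dot x|\le R$. Arcs on subintervals are extended by constants. The use of small open sets in the next proof is due to Davie [3, Lemmas 3.3 and 3.4].

**Lemma 2.** *There is an $\eta>0$, depending on $\beta$, such that for each bounded Borel function $g$ the following hold almost surely, for all $R$.*

(a) *For every arc $x$, $P_kg(t,x(t)+w(t))\to g(t,x(t)+w(t))$ for almost every $t$.*

(b) *If $x_j\to x$ uniformly in $\mathcal A_R$, then $g(\cdot,x_j+w)\to g(\cdot,x+w)$ in $L^1$.*

(c) *There is a constant $C$ such that, for $x\in\mathcal A_R$ and $s<t$,*
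$$\Big|\int_s^t\big[g(r,x(r)+w(r))-g(r,x(s)+w(r))\big]dr\Big|\le C(t-s)^\eta\Big(t-s+\int_s^t|\dot x|\Big).$$

**Proof.** Fix $\lambda$ with $1<\lambda<1/\beta$, and put $\tau_k=2^{-\lambda k}$. If $t-s\ge\tau_k$, cut $[s,t]$ into at most $2(t-s)/\tau_k$ pieces of length at most $\tau_k$. Replacing $x$ on each piece by its initial value changes the integral of $g^{(k)}(r,x+w)$ by at most $C2^k\tau_k\int_s^t|\dot x|$. By Lemma 1, the resulting integral is at most
$$2\Gamma(t-s)2^{k(\lambda/2-1/(2\beta)+\epsilon)}$$
in absolute value. Taking $\epsilon$ small, we obtain $\eta_0>0$ such that

$$\Big|\int_s^tg^{(k)}(r,x+w)\,dr\Big|\le\Gamma'2^{-k\eta_0}\Big(t-s+\int_s^t|\dot x|\Big)\qquad(x\in\mathcal A_R,\ t-s\ge\tau_k). \tag{2.2}$$

Here $E\Gamma'\le C\sup|g|$.

For an open set $U\subset[0,1]\times R^n$, let $T(U)$ be the supremum over $x\in\mathcal A_R$ of the time spent in $U$ by $(t,x(t)+w(t))$. If $f$ is continuous and $0\le f\le1_U$, then $\int_0^1\sup_y|P_kf|\,dt\le C2^{kn}|U|$. The remaining blocks of $f$ are controlled by (2.2). Letting $f$ increase to $1_U$, we find
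$$E\,T(U)\le C\inf_k\big(2^{kn}|U|+2^{-k\eta_0}\big).$$
Hence $\liminf T(U_i)=0$ almost surely whenever $|U_i|\to0$.

To prove (a), choose the $U_i$ to contain the null set where $P_kg$ does not converge to $g$. To prove (b), choose them by Lusin's theorem so that $g$ agrees outside $U_i$ with a continuous function having the same bound.

By (a), both integrals in (c) are the sums of their blocks. For blocks with $\tau_k\le t-s$, apply (2.2) to $x$ and to the constant arc $x(s)$. Their sum has the required form, with exponent $\eta_0/\lambda$. Each other block contributes at most $C2^k(t-s)\int_s^t|\dot x|$, and has $2^k<(t-s)^{-1/\lambda}$. These blocks give the exponent $1-1/\lambda$. ∎

For the rest of this section and in §3, assume $(K_\alpha)$ and (1.4). A compact-valued multifunction with Borel graph is a Borel map into the space of compact sets [13, §28], so $h$ is Borel. Define

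$$A_{s,t}(x,p)=\int_s^th(r,x+w(r),p)\,dr. \tag{2.3}$$

This is additive in the interval, and convex and positively homogeneous in $p$.

**Lemma 3.** *There are exponents $\gamma_1,\gamma_2,\gamma_3\in(\frac12,1)$ with*
$$\rho:=\min\{\gamma_2+\tfrac12,\ \gamma_3+\tfrac12\gamma_1\}>1$$
*for which the following holds almost surely. The gradient $D_{s,t}=\nabla_xA_{s,t}$ exists, and for each $R$ there is a $\Gamma$ such that*

$$\begin{aligned}|D_{s,t}(x,p)|&\le\Gamma(t-s)^{\gamma_1},\\ |D_{s,t}(x,p)-D_{s,t}(x',p)|&\le\Gamma(t-s)^{\gamma_2}|x-x'|^{1/2},\\ |D_{s,t}(x,p)-D_{s,t}(x,p')|&\le\Gamma(t-s)^{\gamma_3}|p-p'|^{1/2}\end{aligned} \tag{2.4}$$

*whenever $|x|,|x'|\le R$ and $|p|,|p'|\le1$.*

**Proof.** Consider a family as in Lemma 1, and let $\nu$ be $1$ or $\frac32$. Suppose that
$$\tfrac12\le\gamma<1-\beta(\nu-a).$$
By (2.1), the series $\sum_k\int_s^tg_\theta^{(k)}(r,x+w)\,dr$ converges in $C^\nu$ of the ball $|x|\le R$, uniformly in $\theta$. Its norm is at most $\Gamma(t-s)^\gamma$. For $\nu=\frac32$, interpolate between $m=1$ and $m=2$.

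For the family $h(\cdot,\cdot,p)$, $|p|\le1$, the sum equals $A_{s,t}(x,p)$. This follows from Lemma 2(a) for rational $p$, and then by continuity for all $p$. Taking $a=\alpha$ gives the first two estimates.

For the third, use the family
$$g_{(p,p')}=\frac{h(\cdot,\cdot,p)-h(\cdot,\cdot,p')}{|p-p'|^{1/2}},\qquad g_{(p,p)}=0.$$
It is bounded and $\frac12$-Hölder in $(p,p')$, because $h$ is $M$-Lipschitz in $p$. The increment of the numerator between $y$ and $y'$ is at most $2M\min\{|p-p'|,|y-y'|^\alpha\}$ when $\alpha>0$. Thus Lemma 1 applies with $a=\alpha/2$.

The three exponents can therefore be taken arbitrarily close to
$$\bar\gamma_1=1-\beta(1-\alpha),\qquad\bar\gamma_2=1-\beta(\tfrac32-\alpha),\qquad\bar\gamma_3=1-\beta(1-\tfrac\alpha2),$$
provided these numbers exceed $\frac12$. Condition (1.4) says exactly that $\bar\gamma_2>\frac12$. Also $\bar\gamma_1\ge\bar\gamma_3\ge\bar\gamma_2$, and $\bar\gamma_3+\frac12\bar\gamma_1=\bar\gamma_2+\frac12>1$. ∎

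The next lemma takes the place of Gronwall's inequality. The induction in its proof follows Davie's treatment of discrete approximations in [4].

**Lemma 4.** *Let $w$ be a path for which Lemma 3 holds. For each $R$ there is a constant $C_R$, independent of the partition, with this property. Let $0\le s_0<\dots<s_N\le1$, $|x_i|\le R$ and $\sum|x_{i+1}-x_i|\le R$. If*

$$p_N=-\mu_N,\qquad p_i=p_{i+1}+D_{s_i,s_{i+1}}(x_i,p_{i+1})-\mu_i\quad(i<N), \tag{2.5}$$

*then $\max|p_i|\le C_R\sum|\mu_i|$.*

**Proof.** We may suppose that $\kappa=\sum|\mu_i|>0$. Write $D_{ij}=D_{s_i,s_j}$, and put
$$\omega(i,j)=s_j-s_i+\sum_{i\le k<j}\big(|x_{k+1}-x_k|+|\mu_k|/\kappa\big),\qquad Q_i=\max\{\kappa,|p_i|,\dots,|p_N|\}.$$
Then $\omega$ is additive, $\omega(0,N)\le R+2$, and $Q_N=\kappa$. Let $B=2\Gamma(\Gamma+3)/(1-2^{1-\rho})$. Choose $\omega_0\in(0,1]$ with
$$B\omega_0^{\rho-\gamma_1}\le1,\qquad(\Gamma+2)\omega_0^{\gamma_1}\le\tfrac12.$$

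Fix $a\le b$ with $\omega(a,b)\le\omega_0$. For $a\le i\le j\le b$, put $q_i=p_i/Q_a$ and
$$r(i,j)=q_i-q_j-D_{ij}(x_i,q_j)+\sum_{i\le k<j}\mu_k/Q_a.$$
We claim that

$$|r(i,j)|\le B\,\omega(i,j)^\rho,\qquad|q_i-q_j|\le(\Gamma+2)\,\omega(i,j)^{\gamma_1}. \tag{2.6}$$

The second inequality follows from the first and (2.4). The first holds for $j-i\le1$, since then $r(i,j)=0$ by (2.5) and homogeneity.

We proceed by induction on $j-i$, writing $\omega=\omega(i,j)$. For $i<k<j$,
$$r(i,j)-r(i,k)-r(k,j)=[D_{ik}(x_i,q_k)-D_{ik}(x_i,q_j)]+[D_{kj}(x_k,q_j)-D_{kj}(x_i,q_j)].$$
By (2.4) and the inductive bound on $|q_k-q_j|$, the right side has norm at most $\Gamma(\Gamma+3)\omega^\rho$. The left side vanishes if $k=i$ or $k=j$.

Take the largest $k<j$ with $\omega(i,k)\le\omega/2$. Then $\omega(k+1,j)\le\omega/2$ as well. Splitting at $k$ and at $k+1$ gives
$$|r(i,j)|\le2B(\omega/2)^\rho+2\Gamma(\Gamma+3)\omega^\rho=B\omega^\rho.$$
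This proves (2.6).

It follows that $|p_i|\le|p_b|+Q_a/2$ for $a\le i\le b$, whence $Q_a\le2Q_b$. For any single step, (2.5) gives $Q_i\le(\Gamma+2)Q_{i+1}$. The indices can be divided into at most $1+(R+2)/\omega_0$ blocks with $\omega\le\omega_0$, separated by single steps. Multiplying the estimates proves the lemma. ∎

## 3. A discrete approximation theorem and the proofs of Theorems 1 and 2

Choose a dense sequence $e_1,e_2,\dots$ in the unit sphere. Let $b_k(t,y)$ be the lexicographically greatest of the points of $K(t,y)$ that maximize $e_k\cdot v$. It is a Borel function of $(t,y)$.

Fix a path $w$ for which Lemma 3 holds, and for which Lemma 2 holds for all the functions $h(\cdot,\cdot,e_k)$ and all components of the $b_k$. Almost every path qualifies. The rest of the argument is deterministic.

Given $s_0<\dots<s_N$, let $S_i(x)$ be the compact convex set with support function $A_{s_{i-1},s_i}(x,\cdot)$. It lies in the ball of radius $M(s_i-s_{i-1})$. For a point $c$ and a sequence $x=(x_0,\dots,x_N)$, put
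$$\mathcal E(x)=|x_0-c|+\sum_{i=1}^N\operatorname{dist}\big(x_i-x_{i-1},S_i(x_{i-1})\big).$$
We call $x$ a *chain from $c$* if $\mathcal E(x)=0$.

**Theorem 5.** *For each $R$ there is a constant $C$, independent of the partition, such that for $|c|\le R$ and every sequence $z$ there is a chain $x$ from $c$ with $\max|x_i-z_i|\le C\mathcal E(z)$.*

**Proof.** Every sequence satisfies

$$|x_0-c|+\sum|x_i-x_{i-1}|\le M+\mathcal E(x). \tag{3.1}$$

If $\mathcal E(z)\ge1$, any chain from $c$ will therefore serve, with $C=2M+1$.

Suppose that $\mathcal E(z)<1$. We use a penalization of the kind introduced by Ioffe [11] for metric regularity. Put $R'=R+M+1$ and $\kappa=1/(2C_{R'})$. Let $x$ minimize the continuous coercive function
$$\Psi(x)=\mathcal E(x)+\kappa\max_i|x_i-z_i|.$$
Since $\Psi(x)\le\mathcal E(z)$, it is enough to show that $\mathcal E(x)=0$.

We have $\Psi(x)=\max_\pi\Lambda(x,\pi)$, where $\pi=(p,\mu)$ ranges over the compact convex set given by $|p_i|\le1$ and $\sum|\mu_i|\le\kappa$, and
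$$\Lambda(x,\pi)=p_0\cdot(x_0-c)+\sum_{i=1}^N\big[p_i\cdot(x_i-x_{i-1})-A_{s_{i-1},s_i}(x_{i-1},p_i)\big]+\sum_{i=0}^N\mu_i\cdot(x_i-z_i).$$
The function $\Lambda$ is concave in $\pi$, and $\nabla_x\Lambda$ is jointly continuous by Lemma 3. By Danskin's formula for the directional derivative of a maximum, there are maximizers $\pi^r$ at the minimum point $x$, and convex weights $\lambda_r$, such that
$$\sum_r\lambda_r\nabla_x\Lambda(x,\pi^r)=0.$$

Put $\pi=\sum\lambda_r\pi^r$. By concavity, $\pi$ is again a maximizer. Moreover, the function $\Lambda(\cdot,\pi)-\sum\lambda_r\Lambda(\cdot,\pi^r)$ is nonnegative and vanishes at $x$. Its gradient vanishes there, so $\nabla_x\Lambda(x,\pi)=0$.

This last equation is precisely (2.5). By (3.1), Lemma 4 applies with $R'$, and gives $\max|p_i|\le\frac12$. If a term of $\mathcal E(x)$ were positive, homogeneity would force the corresponding maximizer $p_i$ to have norm $1$. Hence $\mathcal E(x)=0$. ∎

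**Proof of Theorem 1.** Let $C$ be the constant of Theorem 5 for the radius $R+M$. Denote the expression in parentheses in (1.5) by $e$. Fix $\delta>0$, and choose $m$ so that $e_1,\dots,e_m$ is a $\delta$-net of the unit sphere. Divide $[t_0,t_1]$ into intervals $J_i=[s_{i-1},s_i]$ of equal length $\sigma$. Below, $o(1)$ refers to $\sigma\to0$ with $z$ and $\delta$ fixed.

*Step 1: from the arc to a chain.* For a unit vector $p$,
$$p\cdot(z(s_i)-z(s_{i-1}))\le\int_{J_i}\big[h(t,z+w,p)+\operatorname{dist}(\dot z,\operatorname{co}K(t,z+w))\big]dt.$$
In the term containing $h$, replace $p$ by a nearest $e_k$, $k\le m$. Then freeze $z$ by Lemma 2(c), and restore $p$. Taking the supremum over $p$ and summing over $i$, we see that the sequence $z(s_i)$ has $\mathcal E\le e+2M\delta+o(1)$. Theorem 5 provides a chain $x^0$ from $c$ with

$$\max_i|x_i^0-z(s_i)|\le C(e+2M\delta+o(1)). \tag{3.2}$$

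*Step 2: one step of a chain.* We claim that the following holds for small $\sigma$. If $|c'|\le R+M$ and $\Delta\in S_i(c')$, then some trajectory of $K$ on $J_i$ starts at $c'$ and ends within $3M\delta\sigma$ of $c'+\Delta$.

Put $\Delta_k=\int_{J_i}b_k(t,c'+w)\,dt$. If $|p|=1$ and $|p-e_k|\le\delta$, then
$$p\cdot\Delta\le A_{s_{i-1},s_i}(c',p)\le p\cdot\Delta_k+2M\delta\sigma.$$
Thus $\Delta$ is within $2M\delta\sigma$ of a convex combination $\sum_{k\le m}\lambda_k\Delta_k$.

Divide $J_i$ into $j$ equal parts, and divide each part in the proportions $\lambda_k$. Let $\chi_k^j$ be the indicator of the union of the $k$th portions. The equation
$$\xi^j(t)=c'+\sum_k\int_{s_{i-1}}^t\chi_k^j(r)\,b_k(r,\xi^j+w)\,dr$$
has a solution by Schauder's theorem. Indeed, by Lemma 2(b), its right side acts continuously on the $M$-Lipschitz arcs starting at $c'$. Each solution is a trajectory of $K$.

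A subsequence of the $\xi^j$ converges uniformly to an arc $\xi$, and $\chi_k^j\to\lambda_k$ weakly* in $L^\infty$. By Lemma 2(b), the increments of $\xi^j$ over $J_i$ converge along this subsequence to $\sum\lambda_k\int_{J_i}b_k(t,\xi+w)\,dt$. By Lemma 2(c), this differs from $\sum\lambda_k\Delta_k$ by $O(\sigma^{1+\eta})$, uniformly in $i$, $c'$ and $\Delta$. The claim follows.

*Step 3: from the chain to a trajectory.* We sum the local errors by means of Theorem 5; compare the use of a flow in [16].

Suppose that a trajectory $x$ has been constructed on $[s_0,s_i]$, together with a chain $(x^i_j)_{j\ge i}$ from $x(s_i)$. By Step 2, extend $x$ so that $|x(s_{i+1})-x^i_{i+1}|\le3M\delta\sigma$. By Theorem 5, there is a chain $x^{i+1}$ from $x(s_{i+1})$ with
$$|x_j^{i+1}-x_j^i|\le3CM\delta\sigma\qquad(j\ge i+1).$$
All the starting points have norm at most $R+M$, so the construction continues to $t_1$. It gives $|x(s_i)-x_i^0|\le3CM\delta$ for every $i$. Together with (3.2) and uniform continuity, this yields
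$$\max_t|x(t)-z(t)|\le Ce+5CM\delta+o(1),$$
and (1.5) follows.

Finally, suppose that $K$ is convex-valued. Its trajectories are the arcs satisfying
$$e_k\cdot(x(t)-x(s))\le\int_s^th(r,x+w,e_k)\,dr$$
for all $k$ and all $s<t$. They are $M$-Lipschitz, and by Lemma 2(b) these inequalities survive uniform limits. This proves compactness and allows us to let $\epsilon\to0$. ∎

**Proof of Theorem 2.** Adjoin a cost coordinate $\xi$ to the state, and put
$$K(t,y)=\{(v,r)\mid L(t,y,v)\le r\le M\}.$$
This multifunction has a Borel graph and nonempty compact values, and
$$\operatorname{co}K(t,y)=\{(v,r)\mid\bar L(t,y,v)\le r\le M\}.$$
For $\lambda>0$, its support function at $(p,-\lambda)$ is $\lambda H(t,y,p/\lambda)$. The value at $(p,0)$ is the limit as $\lambda\to0$, and the value at $(p,\lambda)$ exceeds that limit by $\lambda M$. Hence $(K_\alpha)$ holds with a larger $M$. Since $K$ does not depend on $\xi$, we may add an independent fractional Brownian motion in that coordinate without effect. Theorem 1 therefore applies in $R^{n+1}$.

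The number $F(t_0,t_1,c_0,c_1)$ is the infimum of the $r$ for which a trajectory of $K$ joins $(c_0,0)$ to $(c_1,r)$. The same holds for $\bar F$ and $\operatorname{co}K$. Compactness gives attainment for $\bar F$ and lower semicontinuity in $c_1$. Density of the trajectories of $K$ gives (b).

For (c), take an optimal trajectory $z$ of $\operatorname{co}K$ on $[t_0,t_1]$, extend it by constants, and restrict it to $[t_0',t_1']$. With initial point $(c_0',0)$, the expression in parentheses in (1.5) is $O(d)$. Also $z(t_1')$ differs by $O(d)$ from $(c_1,\bar F(t_0,t_1,c_0,c_1))$. Now apply Theorem 1 to $\operatorname{co}K$.

Joint lower semicontinuity follows from (c) and lower semicontinuity in $c_1$. Assertion (d) follows from (b) and (c). ∎

## 4. Two examples: the proofs of Theorems 3 and 4

Both examples use auxiliary random parameters, independent of $w$. For each Hölder path under consideration, the required property holds for almost all values of these parameters. Fubini's theorem then supplies one fixed choice which works for almost every $w$.

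**Proof of Theorem 3.** Choose $\beta'<\beta$ with $\kappa:=\frac32-\frac1{2\beta'}-\alpha>0$.

For $j\ge3$, put $\ell=2^{-j^2}$ and $I_j=(2^{-j},2^{1-j}]$. Divide $I_j$ into $2N$ intervals of length $4\ell$, so that $N=2^{-j}/(8\ell)$. Call every second interval *active*, beginning with the second one. Divide each active interval into equal pieces of a length $\delta$ between $\frac12\ell^{1/\beta'}$ and $\ell^{1/\beta'}$. Let $\varepsilon^+(t)$ and $\varepsilon^-(t)$ be constant on these pieces, with independent random signs as values.

At active times put $K(t,y)=\{(0,0,b(t,y))\}$, where
$$b(t,y)=\ell^\alpha\Big[\varepsilon^+(t)\cos\frac{y_1+y_2}\ell+\varepsilon^-(t)\cos\frac{y_1-y_2}\ell\Big].$$
At all other times put $K=[-1,1]\times\{0\}\times\{0\}$. Then $(K_\alpha)$ holds.

Along a trajectory, $x_2$ is a constant $r$. On an active interval $J$, the coordinate $x_1$ is a constant $a$, and $x_3$ increases by
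$$X_J(a,r)=\ell^\alpha\operatorname{Re}\big[e^{ia/\ell}Z_J(r)\big],$$
where
$$Z_J(r)=e^{ir/\ell}Z_J^++e^{-ir/\ell}Z_J^-,\qquad Z_J^\pm=\int_J\varepsilon^\pm e^{i(w_1\pm w_2)/\ell}dt.$$

Fix a path $w$ that is Hölder with some exponent above $\beta'$. For large $j$, its oscillation on each piece is at most $\ell/4$. Then $Z_J^\pm$ is a sum of $4\ell/\delta$ terms with independent signs, each of modulus at least $\delta/2$. Hence, with expectation over the signs,
$$E|Z_J^\pm|^2\ge\ell\delta,\qquad E|Z_J^\pm|^4\le3\big(E|Z_J^\pm|^2\big)^2.$$
The Paley–Zygmund inequality gives $|Z_J^\pm|^2\ge\ell\delta/2$ with probability at least $1/12$. These events are independent. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely for all large $j$,

$$\sum_{J\subset I_j}\min\{|Z_J^+|,|Z_J^-|\}\ge cN\ell^{1/2+1/(2\beta')}. \tag{4.1}$$

Fix the signs so that this is true for almost every $w$.

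On any interval of length $\pi\ell$, the function $R_J(r)=|Z_J(r)|$ has oscillation $2\min\{|Z_J^+|,|Z_J^-|\}$. Integrate $\sum|R_J'|$ over such an interval and use (4.1). We find a point $r$ in it with
$$G_j:=\ell^\alpha\sum_{J\subset I_j}|R_J'(r)|\ge c\,2^{-j}\ell^{-\kappa},$$
at which every $Z_J$ that is not identically zero is nonzero. The right side tends to infinity with $j$.

Choose $a_J$ so that $e^{ia_J/\ell}Z_J(r)$ is real and its product with $R_J'(r)$ is nonnegative. Then

$$\partial_aX_J(a_J,r)=0,\qquad\partial_rX_J(a_J,r)=\ell^\alpha|R_J'(r)|. \tag{4.2}$$

Since $4\ell>\pi\ell$, from any initial point with second coordinate $r$ there is a trajectory $z$ with $z_1\equiv a_J$ modulo $2\pi\ell$ on each active $J\subset I_j$.

Increase the second coordinate of the initial point by $d>0$. Suppose that a trajectory $x$ from the new point stays within $Cd$ of $z$. By (4.2) and Taylor's formula, $x_3-z_3$ increases over $I_j$ by $G_jd+O(d^2)$ as $d\to0$, with $j$ and $C$ fixed. This increase is at most $2Cd$. If such trajectories exist for all small $d$, then $C\ge G_j/2$.

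Every nonempty open set contains initial points of this kind for all large $j$. No Lipschitz constant can therefore serve on it. ∎

**Proof of Theorem 4.** The potential will encourage the arc to pass through a lattice at many instants, on ever finer scales. The lattices of level $j$ alter the slopes by amounts of order $u_j=1/j$. Because $\sum u_j=\infty$, an optimal arc must keep its slopes nearly equal. Because $\sum u_j^2<\infty$, they cannot then converge to $\pm1$ almost everywhere.

*Construction.* Put $\epsilon_j=10^{-j}$. The interval $[0,1]$ is the *cell* of level $0$. Each cell of level $j-1$ is divided into $N_j$ cells of level $j$ and length $\sigma_j$, separated by $N_j-1$ *gates* of length $\delta_j$. Here $N_j$ is a power of $2$, specified below. Put $\ell_j=u_j\sigma_j$, and take $\delta_j$ so small that $\delta_j\le(\epsilon_j\ell_j/2)^j$.

For a gate $G$ of level $j$, let $\chi_G$ be a smooth function supported in $G$, with $0\le\chi_G\le1$ and integral $\delta_j/2$. Let $\psi_j$ be smooth and $1$-periodic, with values in $[0,1]$. We require it to vanish within $\epsilon_j$ of the integers and to equal $1$ at distance $2\epsilon_j$ or more from them. Let the numbers $\theta_G$ be independent and uniform on $[0,\ell_j]$. Define
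$$V(t,y)=\sum_ja_j\sum_{G\text{ of level }j}\chi_G(t)\,\psi_j\big((y-\theta_G)/\ell_j\big).$$
Choose $a_j>0$ to decrease so rapidly that the $j$th term has $C^j$ norm at most $2^{-j}$, and

$$\sum_{i>j}a_i<\pi_j:=a_j\delta_j/2. \tag{4.3}$$

In particular, the $\pi_j$ decrease.

Fix a Hölder path $w$. For large $j$, its oscillation on each gate is at most $\epsilon_j\ell_j/2$. Attach to $G$ the lattice $\theta_G-w(t_G)+\ell_j\mathbb Z$, where $t_G$ is the left endpoint of $G$. An arc that rests at a lattice point during $G$ pays nothing there. A $1$-Lipschitz arc that pays less than $\pi_j$ at $G$ stays within $3\epsilon_j\ell_j$ of one lattice point throughout $G$.

*Slopes at one level.* Consider a cell of level $j-1$, with prescribed endpoint values whose difference quotient $v$ satisfies $|v|\le1$. We drop the index $j$ for the moment.

If an arc rests at a lattice point during each gate, its difference quotient, or *slope*, on the $k$th subcell belongs to a fixed coset $u(\zeta_k+\mathbb Z)$. The mean of these slopes is a fixed number $v'$, with $|v'-v|\le\epsilon$. Conversely, any choice from the cosets with mean $v'$ defines such an arc.

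The numbers $\zeta_2,\dots,\zeta_{N-1}$ are independent and uniform modulo $1$, and do not depend on the endpoint values. Let $s_k(\lambda)$ be the largest element of the $k$th coset not exceeding $\lambda$. By the Glivenko–Cantelli theorem, we can choose $N_j$ so large that, with probability at least $1-2^{-j}$,

$$\Big|\frac1N\sum_ks_k(\lambda)-\Big(\lambda-\frac u2\Big)\Big|\le\epsilon \tag{4.4}$$

for all $\lambda$, all endpoint values and all cells of level $j-1$. This choice depends only on $j$ and the number of those cells. By the Borel–Cantelli lemma and Fubini's theorem, we can fix the $\theta_G$ so that, for almost every $w$, (4.4) holds for all large $j$. Only such $j$ are considered below.

We draw two conclusions.

(i) *Some arc with the given endpoint values pays nothing at the gates of level $j$ and has all its slopes within $u/2+2\epsilon$ of $v$.*

Put $\lambda_\pm=v'+u/2\pm\epsilon$. By (4.4), $\sum s_k(\lambda_-)\le Nv'\le\sum s_k(\lambda_+)$. These three numbers are congruent modulo $u$. Raise the slopes from $s_k(\lambda_-)$ toward $s_k(\lambda_+)$, one step of size $u$ at a time, until their sum is $Nv'$.

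(ii) *A $1$-Lipschitz arc that pays less than $\pi_j$ at each of these gates has a slope of absolute value at least $|v|+u/2-8\epsilon$.*

Rounding the arc to the lattices changes each slope by at most $6\epsilon$. By (4.4), the largest rounded slope is at least $v'+u/2-\epsilon$. Since $s_k(\lambda)+u$ is the least element of its coset above $\lambda$, (4.4) also shows that the smallest is at most $v'-u/2+\epsilon$.

*Slopes at many levels.* Put
$$U(j,m)=\tfrac12\sum_{j<i\le m}u_i,\qquad E_j=8\sum_{i>j}\epsilon_i\le u_j/2.$$
Consider a cell of level $j$ with endpoint slope $v$, and let $m\ge j$. Iterating (i) and (ii) gives:

(iii) If $|v|+U(j,m)+E_j\le1$, some $1$-Lipschitz arc with these endpoint values pays nothing at the levels $j+1,\dots,m$.

(iv) If $|v|+U(j,m)-E_j>1$, every $1$-Lipschitz arc with these endpoint values pays at least $\pi_m$.

*Optimal arcs.* Let $x$ minimize $\int V(t,x+w)\,dt$ among the $1$-Lipschitz arcs with given endpoint values on a cell of level $j-1$. Let $v_1,\dots,v_N$ be its slopes on the subcells. For a block $B$ of consecutive subcells, let $v_B$ be the mean of their slopes. We claim that

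$$\max_{k\in B}|v_k|\le|v_B|+4u_j. \tag{4.5}$$

Suppose not. Keep the values of $x$ at the two ends of the block. Interpolate between them in equal steps, and round to the nearest lattice point at each inner gate. The resulting arc rests during these gates, pays nothing there, and has slopes of absolute value at most $|v_B|+2u_j$.

Since $|v_B|+4u_j<1$ and $\sum u_i=\infty$, there is a largest $m\ge j$ with
$$|v_B|+2u_j+U(j,m)+E_j\le1.$$
By (iii) and (4.3), the competitor can be modified inside the subcells to be $1$-Lipschitz with total cost below $\pi_m$. On the other hand, maximality of $m$ gives
$$\max_{k\in B}|v_k|+U(j,m)-E_j>1+2u_j-\tfrac12u_{m+1}-2E_j>1.$$
By (iv), $x$ pays at least $\pi_m$ on the block. This contradicts optimality and proves (4.5).

According to the sign of $v_B$, (4.5) bounds either the positive or the negative deviations $v_k-v_B$ by $4u_j$. Their mean is zero, so their mean absolute value is at most $8u_j$ on every block. The John–Nirenberg inequality [12] implies that the variance of $v_1,\dots,v_N$ is at most $Cu_j^2$, with $C$ absolute. Their mean differs from the endpoint slope $v$ by at most $\epsilon_j$. Therefore

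$$\frac1N\sum_kv_k^2\le v^2+2\epsilon_j+Cu_j^2. \tag{4.6}$$

*Conclusion.* Let $I=[t_0,t_1]$ be a cell of sufficiently high level, and let $|c_1-c_0|\le|I|/2$. Suppose that $x$ is optimal among the $1$-Lipschitz arcs from $c_0$ to $c_1$. It is then optimal on every smaller cell, so (4.6) can be iterated.

Let $P$ be the set of points of $I$ which lie in cells of all levels. The gates of level $j$ remove a fraction at most $\epsilon_j$, so $|P|>|I|/2$. The slopes of $x$ converge to $\dot x$ almost everywhere on $P$. Since $\sum(2\epsilon_j+Cu_j^2)$ converges and the level of $I$ is high, Fatou's lemma gives
$$\int_P\dot x^2\,dt\le|I|/2<|P|.$$
Thus $|\dot x|<1$ on a set of positive measure.

Every $1$-Lipschitz arc is a uniform limit of polygonal arcs with slopes $\pm1$ and the same endpoints. Since $V$ is continuous, $F(t_0,t_1,c_0,c_1)$ equals the minimum over $1$-Lipschitz arcs. An arc attaining $F$ would be one of the minimizers just considered and would have $|\dot x|=1$ almost everywhere. This is impossible. ∎

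## 5. Application to control systems

Let $U$ be a compact metric space. Consider the problem of minimizing

$$\int_{t_0}^{t_1}f_0(t,y(t),u(t))\,dt+l(y(t_1)) \tag{5.1}$$

over the pairs $(y,u)$ in which $u$ is measurable with values in $U$ and

$$y(t)=c+\int_{t_0}^tf(r,y(r),u(r))\,dr+w(t)-w(t_0). \tag{5.2}$$

The control may depend on the whole path $w$. As usual, a *relaxed control* takes probability measures on $U$ as values, and $f$ and $f_0$ are then averaged against it.

**Corollary.** *Let $f$ and $f_0$ be bounded Borel functions, continuous in $u$. Assume either that $\beta<1/3$, or that $f$ and $f_0$ are uniformly $\alpha$-Hölder in $y$ with $0<\alpha<1$ satisfying (1.4). Then almost surely, for all $t_0<t_1$, all $c$ and all Lipschitz $l$, the relaxed problem has a solution. Its value equals the infimum of (5.1) over ordinary controls, and is locally Lipschitz in $c$.*

**Proof.** Following the reduction in [15, §4], put $x=y-w$ and
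$$L(t,y,v)=\min\{f_0(t,y,u)\mid f(t,y,u)=v\},$$
with the value $+\infty$ if there is no such $u$. The level sets of $L$ are projections of Borel sets with compact sections, and hence are Borel [13, §28]. Compactness of $U$ gives lower semicontinuity in $v$. Since $H=\max_u\{p\cdot f-f_0\}$, condition $(L_\alpha)$ holds, with $\alpha=0$ in the first case.

Along a fixed arc, $f$ and $f_0$ are measurable in $t$ and continuous in $u$. Measurable selection therefore supplies an ordinary control realizing $L$ along any arc of finite $L$-cost. Combined with Carathéodory's theorem, it supplies a relaxed control realizing $\bar L$ along any arc of finite $\bar L$-cost. The assertions now follow from Theorem 2, with $c_0=c-w(t_0)$ and terminal cost $l(\cdot+w(t_1))$. ∎
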